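\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{fullpage}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=teal]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\softmax}{\mathrm{softmax}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Null}{\mathrm{Null}}
\newcommand{\wh}{\widehat}

\title{One Backward Sweep Learns a Language Model \\ of Low Logit Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

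\begin{document}
\maketitle

\begin{abstract}
A basic question about a language model is whether it can be reconstructed from its answers to queries. Golowich, Liu and Shetty proved that a model of low logit rank, or equivalently a time-varying Input Switched Affine Network (ISAN), can be learned in total variation distance from logit queries in polynomial time. We give a simpler proof. Our learner draws one batch of samples and then performs one Gaussian elimination per position, from the last position to the first. Its analysis consists of one observation about linear equations and a leave-one-out count. The same construction also proves the equivalence between low logit rank and ISANs.
\end{abstract}

\section{Introduction}

Learning a sequential model by querying it is a classical problem, going back at least to the work of \citet{angluin} on finite automata. It has gained practical interest because language models are often served through interfaces that reveal next-token logits.

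\citet{gls} observed that the logits of modern language models, arranged in a matrix with rows indexed by \emph{histories} and columns by \emph{futures}, have low approximate rank. For exact rank they proved two theorems. The first identifies the models of logit rank at most $d$ with the time-varying ISANs of hidden dimension $d$ (their Theorem~4.3). The second, their main learning result, says that these models can be learned from logit queries in polynomial time (their Theorem~4.4).

Their learner searches for sets of histories and futures that fit together at all positions. Enlarging the sets at one position can spoil the fit at both neighboring positions, so the search is repeated until a randomized rank test passes everywhere. In this paper we show that no such search is needed.

\subsection{Fix the Histories, Then Choose the Futures Backward}

We take the learned state to be a short list of actual logits. After a history $h$ of length $t$, it lists the entries of row $h$ in some set $\calF_t$ of columns. The state one step earlier has two jobs: it must determine the next-token logits, and it must determine the next state, whichever token is drawn. All of these numbers are entries of the current row, in the columns $\Sigma \cup (\Sigma \circ \calF_t)$, where $\Sigma$ is the set of tokens and $\circ$ is concatenation. So we let $\calF_{t-1}$ be a basis among those columns. The coefficients that express the other columns in this basis are the parameters of the ISAN. Since $\calF_{t-1}$ is chosen after $\calF_t$, no choice is ever revisited.

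The columns are exponentially long, so we read them only on the prefixes of $n$ sampled sequences. This suffices for the following reason.
\begin{tcolorbox}[colback=blue!10]
\begin{center}
A linear relation among columns that holds on the sampled rows \\ holds on every row in their span.
\end{center}
\end{tcolorbox}
\noindent By symmetry, a fresh row misses that span with probability at most $d/(n+1)$. Summing over the $T$ positions bounds the expected error by $dT/(n+1)$.

\subsection{Our Contributions}

\paragraph{A shorter proof of the learning theorem.}
Theorem~\ref{thm:learn} is the learning theorem of \citet{gls}, with the same oracle, assumptions and guarantee. The original proof (their Appendix~C.3) bounds the number of rounds of the search by a rank potential. It then controls the failure probability of all the rank tests, each run on fresh samples. Finally, it uses the certified rank equalities to carry linear relations from one set of futures to the next. Our proof needs none of these steps. It keeps only the induction along the generated sequence, and adds the symmetry argument above. It also gives the explicit bound of $O(d^2T^2|\Sigma|/\epsilon)$ queries for error $\epsilon$.

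\paragraph{One construction for both theorems.}
\citet{gls} build an ISAN twice, once for the equivalence and once for learning, with a separate induction each time. Here both theorems come from Lemma~\ref{lem:sweep}. Running the sweep on all histories gives the equivalence, and running it on sampled histories gives the learner. The proofs are complete and rely on no cited result.

\subsection{Related Work}

\paragraph{Query Learning of Automata and Language Models}
The logit matrix is a block of a Hankel matrix, and the equivalence theorem is a layered form of the rank characterization of weighted automata \citep{carlyle,fliess}. Weighted automata are learnable from membership and equivalence queries \citep{bergadano,beimel}, which offers another route to the learning theorem. Written out in full, that route needs a procedure for processing counterexamples, a proof that it makes progress, a simulation of equivalence queries by sampling, and a conversion of the result to an ISAN. \citet{mahajan} adapt Angluin's algorithm to distributions whose conditional probabilities have low rank. \citet{liu} learn such distributions from conditional samples, and they already use the idea that sampled histories span most rows. \citet{gls2} treat approximately low logit rank with a much longer argument and an output that need not be an ISAN. We do not reprove that robust result.

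\paragraph{Sources of the Ingredients}
Each ingredient of our proof is known. Using predictions about selected futures as the state, and finding those futures by one-token extensions, is the idea of predictive state representations \citep{littman}. Pruning to a basis one layer at a time appears in the identity test of \citet{raz}. The closest precedent for the sweep is tensor-train cross interpolation \citep{oseledets}. In particular, \citet[Section~4]{savostyanov} selects nested column sets from right to left, using all of the exponentially many prefixes as rows. Predicting with the span of a sample is the closure algorithm \citep{helmbold}, and the leave-one-out argument is standard \citep[see][]{haussler}. Our contribution is to combine them: with sampled prefixes as the rows, a single sweep already achieves the total variation guarantee.

\section{Setup and Notation}

Fix a finite token set $\Sigma$ and integers $T, d \geq 1$. We write $\Null$ for the empty string, $y_{1:t}$ for the prefix of $y$ of length $t$, and $\Sigma \circ \calF = \{z \circ f : z \in \Sigma, f \in \calF\}$. A \emph{language model} $M$ is a distribution on $\Sigma^T$ with full support, so that its logits are finite. It gives probability $M(y)$ to a sequence $y$, and its next-token distribution after a history $h$ is $\Pr_M[\cdot \mid h]$. The definitions below follow \citet{gls}.

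\begin{definition}[Logits and Logit Queries]
For a history $h$ with $|h| < T$ and a token $z$, the mean-centered logit is
\[
L_M[z \mid h] = \log \Pr\nolimits_M[z \mid h] - \frac{1}{|\Sigma|} \sum_{z' \in \Sigma} \log \Pr\nolimits_M[z' \mid h].
\]
A logit query at $h$ returns the vector $L_M[\cdot \mid h] \in \R^\Sigma$.
\end{definition}

With $\softmax(v)_z = e^{v_z}/\sum_{z'} e^{v_{z'}}$, we have $\softmax(L_M[\cdot \mid h]) = \Pr_M[\cdot \mid h]$. Thus $T$ queries suffice to draw a sample from $M$. We abbreviate $\ell(h \circ z) = L_M[z \mid h]$, which defines $\ell$ on all nonempty strings of length at most $T$.

\begin{definition}[Logit Matrices]
For $0 \leq t < T$, the matrix $\calL_t$ has a row for each $h \in \Sigma^t$, a column for each nonempty string $f$ of length at most $T-t$, and entries $\ell(h \circ f)$. We denote row $h$ by $r(h)$. We say that $M$ has logit rank at most $d$ if every $\calL_t$ has rank at most $d$.\footnote{In the original notation, $\calL_t$ is $\calL_M(\Sigma^t, \Sigma^{\leq T-t-1})$, with column $(f,z)$ renamed $f \circ z$. \citet{gls} write $\Sigma^{\leq T-t}$ for the futures. We omit the columns that would refer to a token at position $T+1$, as does the restatement in \citet{gls2}.}
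\end{definition}

As in the original algorithm, queries are answered exactly, and we work with exact real arithmetic at unit cost, including sampling from a softmax.

\section{Theoretical Results}

We state the two theorems here and prove them in Appendix~\ref{app:proofs}.

\subsection{The Generative Model}

The following is the time-varying form of the architecture of \citet{foerster}.

\begin{definition}[Time-varying ISAN]
A time-varying ISAN of hidden dimension $d$ consists of a vector $x_0 \in \R^d$ and matrices $A_{z,t} \in \R^{d \times d}$ and $B_t \in \R^{\Sigma \times d}$, for $z \in \Sigma$ and $1 \leq t \leq T$. At step $t = 1, \dots, T$ it draws $z_t \sim \softmax(B_t x_{t-1})$ and moves to the state $x_t = A_{z_t,t} x_{t-1}$.
\end{definition}

\begin{theorem}[Equivalence; \citealp{gls}]\label{thm:equiv}
A language model is generated by a time-varying ISAN of hidden dimension $d$ if and only if it has logit rank at most $d$.
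\end{theorem}

\subsection{The Learning Guarantee}

\begin{theorem}[Learning; \citealp{gls}, here with explicit bounds]\label{thm:learn}
Let $M$ be an unknown time-varying ISAN on $\Sigma^T$ of hidden dimension at most $d$, and let $0 < \epsilon \leq 1$. There is an algorithm that makes $O(d^2T^2|\Sigma|/\epsilon)$ logit queries to $M$, runs in time $\poly(d, |\Sigma|, T, 1/\epsilon)$, and outputs a time-varying ISAN $M'$ of hidden dimension $d$ with $\E[\TV(M,M')] \leq \epsilon$.
\end{theorem}

\section{Conclusions}

When the logit rank is exactly low, the histories can be sampled once and the futures chosen in a single backward pass. Two questions remain.
\begin{itemize}
\item Can a single sweep also simplify the approximate-rank theorem of \citet{gls2}? Our argument uses exact linear relations, and does not control how errors in approximate ones would accumulate.
\item What is the optimal number of logit queries? We read every sampled row in every candidate column, and we do not claim that this is necessary.
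\end{itemize}

\appendix

\section{Deferred Proofs}\label{app:proofs}

\subsection{The Sweep and the Equivalence}

We begin with the easy direction of the equivalence, whose proof is the same as in \citet{gls}.

\begin{fact}[ISANs Have Low Logit Rank]\label{fact:rank}
A time-varying ISAN of hidden dimension at most $d$ has logit rank at most $d$.
\end{fact}

\begin{proof}
Let $x(h)$ be the state after $h \in \Sigma^t$. For $f = z_{t+1} \cdots z_s$, the number $\ell(h \circ f)$ is coordinate $z_s$ of the vector $B_s A_{z_{s-1},s-1} \cdots A_{z_{t+1},t+1}\, x(h)$, minus the mean of its coordinates. So $r(h)$ is the image of $x(h)$ under a linear map that depends only on $t$.
\end{proof}

Algorithm~\ref{alg:sweep} goes in the other direction. It builds an ISAN from any choice of histories.

\begin{algorithm}[ht]
\caption{Backward Sweep}\label{alg:sweep}
\begin{algorithmic}[1]
\State \textbf{Input:} logit query access to a model $M$ of logit rank at most $d$
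\State \textbf{Input:} nonempty sets $\calH_t \subseteq \Sigma^t$ for $0 \leq t < T$
\State Set $\calF_T = \emptyset$
\For{$t = T, T-1, \dots, 1$}
\State Query the table of values $\ell(h \circ f)$, with rows $h \in \calH_{t-1}$ and columns $f \in \Sigma \cup (\Sigma \circ \calF_t)$
\State Choose columns that form a basis of its column space, and let $\calF_{t-1}$ be their index set
\State For $z \in \Sigma$, let row $z$ of $\wh B_t$ be the coefficients of column $z$ in this basis
\State For $z \in \Sigma$ and $f \in \calF_t$, let row $f$ of $\wh A_{z,t}$ be the coefficients of column $z \circ f$ in this basis
\EndFor
\State \textbf{Output:} the ISAN $M'$ with matrices $\wh A_{z,t}, \wh B_t$ and initial state $(\ell(f))_{f \in \calF_0}$
\end{algorithmic}
\end{algorithm}

By downward induction, the strings in $\calF_t$ are nonempty and have length at most $T-t$. The table in round $t$ is therefore a submatrix of $\calL_{t-1}$, and so $|\calF_{t-1}| \leq d$. Padding the initial state and the matrices $\wh A_{z,t} \in \R^{\calF_t \times \calF_{t-1}}$ and $\wh B_t \in \R^{\Sigma \times \calF_{t-1}}$ with zeros makes the hidden dimension exactly $d$. We leave this padding implicit. (A basis may be empty, and an empty sum is zero.)

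Call a history $h \in \Sigma^t$ \emph{spanned} if $r(h)$ lies in the span of $\{r(h') : h' \in \calH_t\}$. This notion is used only in the analysis.

\begin{lemma}[The Sweep Is Exact Along Spanned Histories]\label{lem:sweep}
If $y \in \Sigma^T$ and $y_{1:t}$ is spanned for every $0 \leq t < T$, then $M'(y) = M(y)$.
\end{lemma}

\begin{proof}
Write $\phi(h) = (\ell(h \circ f))_{f \in \calF_{|h|}}$. By the choice of coefficients in round $t$, every $h \in \calH_{t-1}$ satisfies
\begin{equation}\label{eq:step}
L_M[\cdot \mid h] = \wh B_t\, \phi(h)
\qquad \text{and} \qquad
\phi(h \circ z) = \wh A_{z,t}\, \phi(h) \quad \text{for all } z \in \Sigma.
\end{equation}
For any $h \in \Sigma^{t-1}$, the vectors $\phi(h)$, $L_M[\cdot \mid h]$ and $\phi(h \circ z)$ are the restrictions of the row $r(h)$ to the columns $\calF_{t-1}$, $\Sigma$ and $z \circ \calF_t$, respectively. So \eqref{eq:step} is a system of homogeneous linear equations in $r(h)$, and it holds for every spanned $h \in \Sigma^{t-1}$.

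Now run $M'$ along $y$. It starts in the state $\phi(\Null)$. Suppose it is in the state $\phi(y_{1:t-1})$ before step $t$. By \eqref{eq:step}, it emits $y_t$ with probability $\Pr_M[y_t \mid y_{1:t-1}]$ and then moves to $\phi(y_{1:t})$. Multiplying these $T$ probabilities gives $M'(y) = M(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
One direction is Fact~\ref{fact:rank}. For the other, run the sweep with $\calH_t = \Sigma^t$. Every history is then spanned, so $M' = M$ by Lemma~\ref{lem:sweep}.
\end{proof}

\subsection{Learning from Sampled Histories}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
By Fact~\ref{fact:rank}, $M$ has logit rank at most $d$. Draw $n = \lceil dT/\epsilon \rceil$ independent sequences $y^{(1)}, \dots, y^{(n)}$ from $M$, let $\calH_t$ be the set of their prefixes of length $t$, and run the sweep to obtain $M'$.

\emph{Error.} Let $y = y^{(n+1)}$ be one more independent draw from $M$, and fix $0 \leq t < T$. Among the $n+1$ rows $r(y^{(i)}_{1:t})$, those that lie outside the span of the other $n$ are linearly independent, so there are at most $d$ of them. The draws are i.i.d., so each index $i$ has the same probability of being one of these. Hence $y_{1:t}$ fails to be spanned with probability at most $d/(n+1)$, over all $n+1$ draws. By Lemma~\ref{lem:sweep} and a union bound over $t$,
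\[
\E[\TV(M,M')]
= \E \sum_{w \in \Sigma^T} \max\{M(w) - M'(w),\, 0\}
\leq \Pr[M'(y) \neq M(y)]
\leq \frac{dT}{n+1} \leq \epsilon.
\]

\emph{Cost.} Sampling takes $nT$ queries. Each of the $T$ tables has at most $n$ rows and $(d+1)|\Sigma|$ columns, and each entry takes one query. This is $O(d^2T^2|\Sigma|/\epsilon)$ queries in total. One Gaussian elimination per table finds the basis and all the coefficients, so the running time is polynomial.
\end{proof}

\end{document}
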